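\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for the preconditioned third-order implicit-explicit algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Sun showed that their preconditioned third-order implicit-explicit algorithm converges to a critical point when an auxiliary energy of three variables has the Kurdyka-\L ojasiewicz (KL) property. This paper gives a short, self-contained proof of their theorem for the same range of step sizes. Measuring the energy drop over three iterations at once bounds each step that ends near a cluster point by one term of a telescoping series. A truncated distance to that point then gives convergence. The proof needs no recursive inequality between step lengths, no uniformized KL property, and no induction confining the iterates to a neighborhood. It uses the KL inequality only for the objective and only at one point, and it also yields the local rates.
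\end{abstract}

\paragraph{MSC codes.} 65K10, 90C26.

\section{Introduction}\label{sec:intro}
Let $X$ be a finite-dimensional Hilbert space, and consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in X}E(x)=H(x)+F(x).
\end{equation}
Here $H$ is proper, closed and convex, while $F$ may be nonconvex and has an $L$-Lipschitz gradient $f=\nabla F$, with $L>0$. Starting from a third-order implicit-explicit discretization \cite{ARW} of the gradient flow of $E$, Wu and Sun \cite{WS} introduced the iteration
\begin{equation}\label{eq:scheme}
\begin{aligned}
0\in{}&\frac{12}{11\delta t}\Big[\frac{11}{6}x^{n+1}-3x^n+\frac32x^{n-1}-\frac13x^{n-2}\Big]+M(x^{n+1}-y^n)\\
&+\partial H(x^{n+1})+3f(x^n)-3f(x^{n-1})+f(x^{n-2}),
\end{aligned}
\end{equation}
in which $y^n=x^n+\beta_n(x^n-x^{n-1})$ is an extrapolated point and the symmetric positive semidefinite operator $M$ encodes a preconditioner. Their main result \cite[Theorem 1]{WS} concerns a level-bounded $E$ and a step size $0<\delta t<8/(77L)$. It states that the iterates have finite length and converge to a critical point, provided that a perturbed energy $A(x,y,z)$ is a Kurdyka-\L ojasiewicz (KL) function.

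The proof in \cite{WS} derives the decrease of $A$ from a difference-of-convex splitting that changes at every step, and then runs the KL argument on $X^3$. The first part can be shortened by the direct estimate customary for inertial forward-backward methods, as in Liang, Fadili and Peyr\'e \cite{LFP}. The second part can be delegated to the abstract theorem of Ochs \cite[Theorem 10]{Ochs}, and this combination is the shortest earlier route known to us. For the fully implicit third-order scheme, Pierre \cite{Pierre} similarly reduces convergence to the theorem of Attouch, Bolte and Svaiter \cite{ABS} on $X^3$.

These abstract theorems contain two substantial steps. First, the KL inequality bounds the square of a step in terms of earlier steps, and the resulting recursion has to be linearized, summed and absorbed. Second, the KL inequality has to be made available along the whole tail of the sequence. This is done either by uniformizing it over the set of cluster points \cite{BST,Ochs} or by an induction showing that the iterates cannot escape from a neighborhood \cite{ABS,FGP}.

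Our contribution is a proof that needs neither step. It rests on two observations.
\begin{itemize}
\item The drop of $A$ over \emph{three} iterations controls the step, a subgradient of $E$, and the gap between $A$ and $E$. One comparison between $E(x^n)$ and the value of $A$ three iterations earlier therefore bounds $\|x^n-x^{n-1}\|$ by a telescoping term, with no other step in the bound.
\item This bound holds whenever the step \emph{ends} in the KL neighborhood of a cluster point. No other step can decrease the distance to that point, once the distance is truncated at the radius of the neighborhood. A single summation then gives convergence, together with an error estimate.
\end{itemize}
No convergence theorem or KL calculus rule is invoked.

Several ingredients have earlier sources. The comparison of an energy with half of a previous value, with a square root paying for the unfavorable case, is taken from the analysis of the backward Euler scheme by Merlet and Pierre \cite{MP}. Here it is made between two different energies, so that it also disposes of the perturbation in $A$. For power-type KL functions, such quadratic perturbations are usually treated by a separate result, such as \cite[Theorem 3.6]{LP}. Blocks of iterations are a familiar tool for nonmonotone methods \cite{KL,LMS}. Bounding the length of a trajectory near a cluster point by the drop of a reparametrized energy is \L ojasiewicz's idea; see \cite{AMA} for a discrete version. Rates are deduced from energy values as in \cite{FGP}.

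Section \ref{sec:analysis} states the algorithm and proves global convergence, followed by the local rates. Section \ref{sec:conclusion} contains closing comments.

\section{Convergence analysis of the algorithm}\label{sec:analysis}
\subsection{Preliminary}
We write $\partial$ for the limiting subdifferential and call $x$ critical for $h$ if $0\in\partial h(x)$. It will only be applied to sums of a closed convex function and a $C^1$ function, for which it is the convex subdifferential plus the gradient. In particular, $\partial E=\partial H+f$.

\begin{definition}[KL property \cite{ABS}]
A proper closed function $h$ has the KL property at a point $\bar x$ of its domain if there are $\varepsilon>0$, $\nu\in(0,\infty]$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
\begin{equation}\label{eq:KL}
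\psi'(h(x)-h(\bar x))\,\dist(0,\partial h(x))\ge1
\end{equation}
whenever $\|x-\bar x\|<\varepsilon$ and $0<h(x)-h(\bar x)<\nu$. The property holds with exponent $\theta\in[0,1)$ if one can take $\psi(s)=cs^{1-\theta}$ with $c>0$. As in \cite{WS}, $h$ is called a KL function if it has the KL property at every critical point.
\end{definition}

We keep the standing assumption of \cite{WS} that the sublevel sets of $E$ are bounded. Since $E$ is proper and closed, it is then bounded below.

It is convenient to express \eqref{eq:scheme} through the increments $d^n=x^n-x^{n-1}$. Collect the memory terms in
\[
g^n=\frac{14}{11\delta t}d^n-2\big(f(x^n)-f(x^{n-1})\big)-\frac{4}{11\delta t}d^{n-1}+\big(f(x^{n-1})-f(x^{n-2})\big).
\]
The bracket in \eqref{eq:scheme} equals $\frac{11}{6}d^{n+1}-\frac76d^n+\frac13d^{n-1}$. Hence \eqref{eq:scheme} says that some $w^{n+1}\in\partial H(x^{n+1})$ satisfies
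\begin{equation}\label{eq:increment}
w^{n+1}+f(x^n)=-\frac{2}{\delta t}d^{n+1}-M(d^{n+1}-\beta_nd^n)+g^n.
\end{equation}
The Lipschitz continuity of $f$ gives
\begin{equation}\label{eq:memory}
\|g^n\|\le2p\|d^n\|+2q\|d^{n-1}\|,\qquad p=\frac{7}{11\delta t}+L,\quad q=\frac{2}{11\delta t}+\frac L2.
\end{equation}

Equation \eqref{eq:increment} is the optimality condition of the strongly convex subproblem in Algorithm \ref{alg}. This is the subproblem of \cite{WS} written out; the splitting parameter $\alpha$ used there does not enter it. We allow arbitrary starting points and arbitrary $\beta_n\in[0,1]$, which covers the initialization, extrapolation and restart rules of \cite{WS}.

\begin{algorithm}[ht]
\caption{The third-order implicit-explicit method 3BapDCA$_{\mathrm e}$ of \cite{WS}}\label{alg}
\begin{algorithmic}[1]
\State Fix $x^{-2},x^{-1},x^0\in X$, a symmetric $M\succeq0$, and $0<\delta t<8/(77L)$.
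\State For $n=0,1,\dots$, pick $\beta_n\in[0,1]$, put $y^n=x^n+\beta_nd^n$, and compute
\[
x^{n+1}=\argmin_x\Big\{H(x)+\langle f(x^n)-g^n,x\rangle+\frac{1}{\delta t}\|x-x^n\|^2+\frac12\|x-y^n\|_M^2\Big\},
\]
where $\|u\|_M^2=\langle Mu,u\rangle$.
\end{algorithmic}
\end{algorithm}

In this notation, the perturbed energy of \cite{WS} is
\begin{equation}\label{eq:A}
A(x,y,z)=E(x)+Q(x-y,y-z),\qquad Q(u,u')=(p+q)\|u\|^2+q\|u'\|^2+\frac12\|u\|_M^2.
\end{equation}
Because $Q$ is a quadratic form, there is a linear map $B:X^2\to X^3$ with
\begin{equation}\label{eq:dA}
\partial A(x,y,z)=\big(\partial E(x)\times\{0\}\times\{0\}\big)+B(x-y,y-z).
\end{equation}
We abbreviate $A_n=A(x^n,x^{n-1},x^{n-2})$. This value is finite for $n\ge1$.

\subsection{Global convergence}
The next lemma contains everything we need to know about the algorithm.

\begin{lemma}\label{lem:drop}
The sequence $\{A_n\}_n$ is non-increasing. Moreover, there is $C>0$ such that, for all $n\ge4$, the number $\sigma_n=\sqrt{A_{n-3}-A_n}$ and the subgradient $v^n=w^n+f(x^n)\in\partial E(x^n)$ satisfy
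\begin{equation}\label{eq:three}
\|d^n\|\le C\sigma_n,\qquad \|v^n\|\le C\sigma_n,\qquad 0\le A_{n-3}-E(x^n)\le\tfrac12C^2\sigma_n^2.
\end{equation}
\end{lemma}

\begin{proof}
The restriction on $\delta t$ means exactly that
\[
\kappa:=\frac{2}{\delta t}-\frac L2-2(p+q)=\frac{4}{11\delta t}-\frac{7L}{2}>0.
\]
We use the convexity of $H$ and the $L$-smoothness of $F$, and then \eqref{eq:increment}, \eqref{eq:memory} and Young's inequality, to get
\begin{align*}
E(x^{n+1})-E(x^n)
&\le\langle w^{n+1}+f(x^n),d^{n+1}\rangle+\tfrac L2\|d^{n+1}\|^2\\
&\le-(\kappa+p+q)\|d^{n+1}\|^2+p\|d^n\|^2+q\|d^{n-1}\|^2+\tfrac12\|d^n\|_M^2-\tfrac12\|d^{n+1}\|_M^2\\
&=-\kappa\|d^{n+1}\|^2+Q(d^n,d^{n-1})-Q(d^{n+1},d^n).
\end{align*}
Thus $A_{n+1}+\kappa\|d^{n+1}\|^2\le A_n$. In particular, each of $d^n,d^{n-1},d^{n-2}$ has norm at most $\sigma_n/\sqrt\kappa$. Now \eqref{eq:three} follows, since \eqref{eq:increment}--\eqref{eq:A} give
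\begin{gather*}
\|v^n\|\le\Big(L+\frac2{\delta t}+\|M\|\Big)\|d^n\|+(2p+\|M\|)\|d^{n-1}\|+2q\|d^{n-2}\|,\\
A_{n-3}-E(x^n)=\sigma_n^2+Q(d^n,d^{n-1}),
\end{gather*}
and $Q$ is a nonnegative quadratic form.
\end{proof}

We can now prove \cite[Theorem 1]{WS}. Its first two assertions are immediate from the lemma. For the third, we fix one cluster point, estimate the steps that end near it, and add up these estimates.

\begin{theorem}\label{thm:global}
Every sequence $\{x^n\}_n$ produced by Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[\rm(i)] $\dist(0,\partial A(x^{n+1},x^n,x^{n-1}))\to0$.
\item[\rm(ii)] $\{A_n\}_n$ is non-increasing and has a finite limit $\zeta$, and $\{x^n\}_n$ is bounded.
\item[\rm(iii)] Suppose that $A$ is a KL function, or only that $E$ has the KL property at one cluster point of $\{x^n\}_n$. Then $\{x^n\}_n$ converges to a critical point of $E$, and $\sum_{n=0}^\infty\|x^{n+1}-x^n\|<\infty$.
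\end{itemize}
\end{theorem}

\begin{proof}
(i) and (ii). Lemma \ref{lem:drop} gives monotonicity and $\inf E\le E(x^n)\le A_n\le A_1$ for $n\ge1$. With level-boundedness, this proves (ii). Hence $\sigma_n\to0$, and \eqref{eq:three} yields $d^n\to0$, $v^n\to0$ and $E(x^n)\to\zeta$. Assertion (i) follows from \eqref{eq:dA}.

\medskip
(iii) \emph{The cluster point.} Let $x^*$ be any cluster point. Passing to the limit in $H(u)\ge H(x^n)+\langle v^n-f(x^n),u-x^n\rangle$ along a subsequence converging to $x^*$, we obtain
\[
H(u)\ge\zeta-F(x^*)-\langle f(x^*),u-x^*\rangle\qquad\text{for all }u\in X.
\]
The choice $u=x^*$ gives $E(x^*)\ge\zeta$, and closedness gives the reverse inequality. So $E(x^*)=\zeta$, and the display says that $0\in\partial E(x^*)$.

By \eqref{eq:A} and \eqref{eq:dA}, we have $A(x,x,x)=E(x)$ and $\partial A(x,x,x)=\partial E(x)\times\{0\}\times\{0\}$. Thus $(x^*,x^*,x^*)$ is critical for $A$, and a KL inequality for $A$ at this point restricts to one for $E$ at $x^*$, with the same $\psi$. Under either hypothesis we may therefore fix a cluster point $x^*$ at which $E$ satisfies \eqref{eq:KL}, with data $\varepsilon,\nu,\psi$.

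\medskip
\emph{Steps ending near $x^*$.} Put $a_n=A_n-\zeta\ge0$ and fix $N\ge4$ with $a_{N-3}<\nu$. For $s\in[0,\nu)$ and $n\ge N$, define
\[
\varphi(s)=2C^2\big(\psi(s/2)+\sqrt s\,\big),\qquad \Delta_n=\varphi(a_{n-3})-\varphi(a_n).
\]
The function $\varphi$ is continuous, increasing and concave, and $\varphi(0)=0$. Hence $\Delta_n\ge0$, and telescoping gives $\sum_{k>n}\Delta_k\le3\varphi(a_{n-2})$. We claim that
\begin{equation}\label{eq:step}
\|d^n\|\le\Delta_n\qquad\text{whenever }n\ge N\text{ and }\|x^n-x^*\|<\varepsilon.
\end{equation}
Write $a=a_{n-3}$ and $e=E(x^n)-\zeta\le a$. We may assume $a>0$, since otherwise $\sigma_n=0$ and $d^n=0$.
\begin{itemize}
\item If $e\ge a/2$, then \eqref{eq:KL}, \eqref{eq:three} and the concavity of $\psi$ give $1\le\psi'(e)\|v^n\|\le C\sigma_n\psi'(a/2)$.
\item If $e<a/2$, then \eqref{eq:three} gives $a<2(a-e)\le C^2\sigma_n^2$, so $1\le C\sigma_na^{-1/2}$.
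\end{itemize}
As $\varphi'(a)=C^2(\psi'(a/2)+a^{-1/2})$, in both cases
\begin{equation}\label{eq:slope}
\varphi'(a_{n-3})\,\sigma_n\ge C.
\end{equation}
The claim now follows from the concavity of $\varphi$:
\[
\|d^n\|\le C\sigma_n\le\varphi'(a_{n-3})\,\sigma_n^2=\varphi'(a_{n-3})(a_{n-3}-a_n)\le\Delta_n.
\]

\emph{Summation.} Let $\rho_n=\min\{\|x^n-x^*\|,\varepsilon\}$. For \emph{every} $n\ge N$,
\[
\rho_{n-1}\le\rho_n+\Delta_n.
\]
Indeed, this is trivial if $\rho_n=\varepsilon$, and otherwise it follows from \eqref{eq:step} and the triangle inequality. Therefore $\rho_n\le\rho_m+\sum_{k>n}\Delta_k$ for all $m>n\ge N$. Since $x^*$ is a cluster point, $\liminf_m\rho_m=0$, and so
\begin{equation}\label{eq:error}
\min\{\|x^n-x^*\|,\varepsilon\}\le3\varphi(a_{n-2})\qquad(n\ge N).
\end{equation}
The right-hand side tends to zero, so $x^n\to x^*$. Consequently \eqref{eq:step} applies to all large $n$, and $\sum_n\|d^n\|<\infty$.
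\end{proof}

\subsection{Local convergence}
The rates in \cite[Theorem 2]{WS}, which have the form found by Attouch and Bolte \cite{AB}, can be read off from \eqref{eq:slope} and \eqref{eq:error}.

\begin{theorem}[Local convergence rate]\label{thm:local}
Let the iterates of Algorithm \ref{alg} converge to $x^*$, and let $A$ have the KL property at $(x^*,x^*,x^*)$ with exponent $\theta\in[0,1)$.
\begin{itemize}
\item[\rm(i)] If $\theta=0$, then $\{x^n\}_n$ is eventually constant.
\item[\rm(ii)] If $0<\theta\le\frac12$, then $\|x^n-x^*\|=O(\eta^n)$ for some $\eta\in(0,1)$.
\item[\rm(iii)] If $\frac12<\theta<1$, then $\|x^n-x^*\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
For {\rm(ii)} and {\rm(iii)}, it suffices that $E$ has the KL property at $x^*$ with exponent $\theta$.
\end{theorem}

\begin{proof}
If some $a_n$ vanishes, then the sequence is eventually constant by \eqref{eq:three}, and all assertions hold. Suppose that all $a_n$ are positive.

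(i) In this case \eqref{eq:KL} gives $\dist(0,\partial A(x^n,x^{n-1},x^{n-2}))\ge1/c$ for all large $n$. Theorem \ref{thm:global}(i) rules this out.

(ii) and (iii). As shown above, $E$ inherits the exponent of $A$, so we may take $\psi(s)=cs^{1-\theta}$ in the preceding proof. Put $\tau=\max\{\theta,\frac12\}$, and choose $K>C$ such that $\varphi'(s)\le Ks^{-\tau}$ and $\varphi(s)\le Ks^{1-\tau}$ for small $s>0$. With $\gamma=(C/K)^2\in(0,1)$, the estimates \eqref{eq:slope} and \eqref{eq:error} give, for large $n$,
\begin{equation}\label{eq:rates}
a_{n-3}-a_n\ge\gamma a_{n-3}^{2\tau},\qquad\|x^n-x^*\|\le3Ka_{n-2}^{1-\tau}.
\end{equation}
If $\theta\le\frac12$, the first inequality reads $a_n\le(1-\gamma)a_{n-3}$, and the second then proves (ii). If $\theta>\frac12$, the convexity of $s\mapsto s^{1-2\theta}$ gives
\[
a_n^{1-2\theta}-a_{n-3}^{1-2\theta}\ge(2\theta-1)\,a_{n-3}^{-2\theta}(a_{n-3}-a_n)\ge(2\theta-1)\gamma.
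\]
Thus $a_n^{1-2\theta}$ grows at least linearly, that is, $a_n=O(n^{-1/(2\theta-1)})$. The second inequality in \eqref{eq:rates} proves (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The global convergence theorem of Wu and Sun and the accompanying rates follow from the three bounds in \eqref{eq:three} and the KL inequality for $E$ at a single cluster point. The perturbed energy and the range $0<\delta t<8/(77L)$ are the same as in \cite{WS}. The coefficients of the scheme, the preconditioner and the extrapolation are needed only to establish Lemma \ref{lem:drop}. The rest of the convergence argument works equally well when the lag three in \eqref{eq:three} is replaced by any fixed lag.

\end{document}
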